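# Approximation Schemes for Covering a Graph by Vertex-Disjoint Subgraphs of Maximum Total Weight: A Dichotomy for Nowhere Dense Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fix a class $\mathcal C$ of undirected graphs that is closed under subgraphs and disjoint unions. We study the problem of covering an edge-weighted graph by vertex-disjoint members of $\mathcal C$ of maximum total weight; path covering is a special case. Assuming $P\ne NP$, we determine whether this problem has a polynomial-time approximation scheme for every such class that is nowhere dense or misses some tree. Among these classes, exactly four kinds have a scheme: the graphs of maximum degree at most $t$, the triangle-free graphs of maximum degree at most 2, the pseudoforests whose cycle lengths lie in a prescribed set, and the triangular cacti. For each of the others, some constant performance-ratio is NP-hard to achieve. The class need not be closed under contraction, and it need not have a finite description.

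## 1. Introduction

Graphs are undirected and simple, and are finite unless stated otherwise. A *class* is a family $\mathcal C$ of graphs that contains the one-vertex graph and is closed under isomorphism, subgraphs and disjoint unions. Given a graph $G=(V,E)$ and a weight function $W:E\to\mathbb Z^+$, a *$\mathcal C$-cover* (briefly, a *cover*) is a spanning subgraph of $G$ that belongs to $\mathcal C$. The largest weight of a cover is denoted by $\beta(G)$. An algorithm has *performance-ratio* $r$ if it always finds a cover of weight at least $r\beta(G)$. We say that $\mathcal C$ *has a scheme* if every fixed ratio $r<1$ is achievable in polynomial time, and that $\mathcal C$ is *hard* if some fixed ratio $r<1$ is NP-hard to achieve.

Moran, Newman and Wolfstahl [13] studied covers by paths. Their two algorithms for undirected graphs draw on two easy problems, the greedy construction of a forest and the degree-constrained subgraph problem. They asked whether path covering has a scheme. By the work of Papadimitriou and Yannakakis [15] and the PCP theorem, it is hard. Hardness is also known for other particular classes, such as the planar graphs [4], and for cycle covers with restricted cycle lengths [12].

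These results leave open which covering problems do have schemes. Finding an optimal cover is an edge-deletion problem. Vertex-deletion problems were classified by Lewis and Yannakakis [11], and Yannakakis [17] asked for general results of the same kind on edge deletion. NP-hardness has been proved for properties determined by 3-connected components [2], and for nontrivial subgraph-closed properties that hold in all bipartite graphs [1]. The case of a single forbidden subgraph was settled only recently, by Gishboliner, Levanzov and Shapira [9] and by Gishboliner and Honest [8]. The classification of all subgraph-closed properties is posed as an open problem in [9]. Those works use unit weights. Our reductions use general weights, so they do not imply the unweighted results.

We classify the weighted problem for all classes that are sparse in the sense of Nešetřil and Ossona de Mendez [14]. A class is *nowhere dense* if for every $\ell\ge1$ there is an $s$ such that the class misses the graph obtained from $K_s$ by replacing each edge with a path of length $\ell$. Examples are all classes of bounded degree, all classes that exclude a minor or a topological minor, and the $k$-planar graphs. Call the following classes *exceptional*.

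1. $\mathcal D_t$, for $t\ge0$: the graphs of maximum degree at most $t$.
2. $\mathcal D_2'$: the triangle-free graphs of maximum degree at most 2.
3. $\mathcal U_L$, for $L\subseteq\{3,4,\dots\}$: the graphs in which each component has at most one cycle (*pseudoforests*) and each cycle has its length in $L$.
4. $\mathcal T$: the graphs all of whose cycles are triangles (*triangular cacti*).

**Theorem 1:** *Let $\mathcal C$ be a class that is nowhere dense or misses some tree. If $\mathcal C$ is exceptional, then it has a scheme. Otherwise it is hard.*

Some hypothesis on $\mathcal C$ is needed. For example, the unions of two forests form a class that is not exceptional, and it is handled exactly by matroid union.

Section 2 gives the algorithms. Section 3 develops a general reduction, and Section 4 applies it to the classes that miss a tree. Sections 5–7 treat the nowhere dense classes that contain all trees.

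## 2. Schemes for the Exceptional Classes

Three of the four kinds are handled by known algorithms. The class $\mathcal U_L$ does not in general define a matroid, and for it we use Algorithm P below.

We may assume that $G$ is connected. We may also assume that distinct edge sets have distinct weights, by replacing the weight $W(e_i)$ of the $i$-th edge with $2^{|E|}W(e_i)+2^{i-1}$.

**Algorithm P**

**Input:** A connected weighted graph $G=(V,E)$. The set $L$ is fixed and finite.

**Output:** An optimal $\mathcal U_L$-cover of $G$.

**Method:**

1. Run Kruskal's algorithm, scanning the edges from heaviest to lightest. Call the vertex set $K$ of each tree that arises a *cluster*, and denote this tree by $T(K)$.
2. For each cluster $K$, let $U(K)$ be the heaviest connected spanning subgraph of $G[K]$ that has exactly one cycle, with length in $L$. (\* Try every such cycle and extend it greedily. \*)
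3. Process the clusters in order of creation. If $K$ is formed from $K'$ and $K''$ by the edge $f$, let $B(K)$ be the heaviest of
$$U(K),\qquad B(K')\cup T(K'')\cup\{f\},\qquad T(K')\cup B(K'')\cup\{f\},\qquad B(K')\cup B(K'').$$
(\* Undefined candidates are ignored, and $B$ is undefined on single vertices. \*)
4. Output the heavier of $T(V)$ and $B(V)$.

**Theorem 2:** *Every exceptional class has a scheme. Moreover, for fixed finite $L$, Algorithm P finds an optimal $\mathcal U_L$-cover in polynomial time.*

**Proof:** Algorithm P runs in polynomial time, and by induction all its candidates lie in $\mathcal U_L$. Let $S$ be the optimal cover. Consider a cycle of $S$ with lightest edge $e$. Among the edges of $S$ of weight at least $W(e)$, let $D$ be the component that contains this cycle.

Suppose that an edge $f$ of $G$, heavier than $e$, has exactly one end in $D$. Then $f\notin S$. If the other end lies in another component of $S$, then $S-e+f$ is a heavier cover. Otherwise, let $h$ be the first edge of the path in $S$ from $D$ to that end. It is a bridge lighter than $e$, and $S-h+f$ is a heavier cover. Hence no such $f$ exists, and $V(D)$ is a cluster. Call it *marked*. The marked clusters are disjoint, and $S[K]=U(K)$ for each of them.

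Identify all the marked clusters into one vertex. The remaining edges of $S$ form a forest in the resulting multigraph, and any other forest could replace them. So they form its heaviest forest, which contains no edge whose ends are connected by heavier edges.

Now let $K$ be a cluster that properly contains a marked one, formed from $K'$ and $K''$ by $f$. By the last paragraph, $S$ has no edge between $K'$ and $K''$ except possibly $f$, and it omits $f$ if both contain marked clusters. On a cluster disjoint from the marked ones, $S$ is a forest and weighs no more than Kruskal's tree. By induction, $W(S[K])\le W(B(K))$ whenever $K$ contains a marked cluster. Thus the output is optimal.

For arbitrary $L$ and fixed $k$, deleting the lightest edge of every cycle longer than $k$ costs a cover at most $1/k$ of its weight. So Algorithm P, run with $L\cap\{3,\dots,k\}$, has ratio at least $1-1/k$.

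The class $\mathcal D_t$ is solved exactly by weighted matching [5]. A scheme for $\mathcal D_2'$ is given by Bosch-Calvo, Grandoni, Kobayashi and Noguchi [3].

For $\mathcal T$ we use matroid parity, as is done for unit weights in [4]. Take the graphic matroid of $G$ over $GF(2)$. Represent each triangle by a pair of its edge vectors, carrying the weight of the whole triangle. Represent each edge by its own vector paired with a unit vector in a new coordinate, carrying the weight of the edge. The independent sets of pairs correspond to the $\mathcal T$-covers. Make the dimension even and add all pairs of unit vectors with weight 0, so that every independent set of pairs extends to a base. A base of optimum weight consisting of pairs is found in polynomial time by the algorithm of Iwata and Kobayashi [10]. ∎

## 3. A General Reduction

We reduce from two problems. For some constant $\gamma>0$, both of the following are NP-hard.

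- **3DM** [16]. We are given three disjoint sets of $q$ elements each, and distinct triples with one element from each set, each element lying in at most three triples. Distinguish the case of $q$ disjoint triples from the case of at most $(1-\gamma)q$.
- **SAT.** We are given a CNF formula with clauses of size at most three. Each variable occurs exactly three times, in distinct clauses, and with both signs. Distinguish a satisfiable formula from one in which every assignment violates at least a fraction $\gamma$ of the clauses.

The second statement follows from the corresponding one for 3CNF formulas in which each variable lies in exactly five clauses [7]. Give each occurrence its own variable, and link the five copies by a cycle of implications.

In a reduction we may declare some edges *permanent*, provided that they form components that lie in $\mathcal C$, each incident to a bounded total weight of other edges. Each permanent edge gets a constant weight above this bound. An optimal cover then contains them all, since otherwise we could isolate an incomplete component and restore it at a profit.

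Our instances may have a fixed part that is shared by all gadgets, like the added vertices in the hardness proof of [4]. The following definitions describe this part.

**Definitions:** Let $\mathcal C^*$ consist of the finite or countable graphs all of whose finite subgraphs lie in $\mathcal C$. It is closed under subgraphs, disjoint unions and increasing unions. Fix $H\in\mathcal C^*$, and call its vertices *hubs*. A *pattern* is a finite or countable graph, some of whose vertices may be hubs, with no edge between two hubs.

The *sum* $P+Q$ is the union of copies of $P$ and $Q$ that are disjoint except for common hubs. We define $H+P$ in the same way, and write $\omega P$ for the sum of countably many copies of $P$. A pattern $P$ is *feasible* if $H+P\in\mathcal C^*$. We call $H$ *stable* if the sum of any two feasible patterns is feasible. The empty graph is stable, and we use it unless another $H$ is specified.

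The next lemma is the usual construction of an existentially closed structure.

**Lemma 1:** *Every graph in $\mathcal C^*$ is a subgraph of a stable one.*

**Proof:** Extend the graph in countably many steps. Each step considers a finite pattern whose hubs are already present, and adds a new copy of it if the graph remains in $\mathcal C^*$. Schedule the steps so that each such pattern is considered infinitely often, and let $H$ be the limit.

If a finite pattern is feasible for $H$, then every attempt to add it succeeded. So $H$ contains infinitely many copies of it, disjoint apart from the pattern's hubs. Hence, if $P$ and $Q$ are feasible, every finite subgraph of $H+P+Q$ embeds in $H$. ∎

**Definitions:** A *gadget* consists of the following:

- a finite pattern, the *body*, with nonnegative integer *primary weights* on its edges;
- a connected rooted graph in $\mathcal C$, the *client*;
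- three *ports*, each a set of one or two non-hub vertices of the body.

For each port take a copy of the client, and add *port edges* from its root to the vertices of the port. A *state* is a feasible spanning subgraph of the result that contains the three clients. It is *tight* if its primary weight is maximum. Deleting port edges keeps a state tight. A state *takes* an edge if it contains that edge, and it *takes* a port if it contains all the edges of that port.

The gadget is *valid* if there is a *conflict tree*, whose nodes are the three ports and possibly some edges of the body, such that the following hold.

- **(G1)** No tight state takes two adjacent nodes.
- **(G2)** For each of the two color classes of the tree, some tight state takes all its nodes.
- **(G3)** Take any two tight states, possibly equal, each with exactly one port edge. In their sum, identify the two clients incident to these edges. The resulting pattern is infeasible.

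Informally, a valid gadget switches three ports at once, which an alternating path cannot do. This is akin to Feder's hardness criterion for constraints that are not delta-matroids [6]. Condition (G3) allows us to assemble gadgets while knowing almost nothing about the large members of $\mathcal C$.

Unspecified primary weights are 0, and an unspecified client is a single vertex. A *forced* edge has primary weight larger than the total primary weight of the unforced edges. In all our gadgets the forced edges are feasible together, so every tight state contains them.

**Lemma 2:** *If there is a valid gadget for some stable $H$, then $\mathcal C$ is hard.*

**Proof:** Let the conflict tree have $\tau$ edges, and let $p=\tau+1$. Assign *secondary weights* as follows. An edge that is a node of degree $d$ gets $2d$. A port of degree $d$ gets $2d+2p$, divided equally among its edges. The weight of an edge is its secondary weight plus $M$ times its primary weight, where $M$ exceeds the total secondary weight. (Edges of weight 0 can be dropped from the final instance.) Let $\sigma$ be $2\tau$ plus $M$ times the primary weight of a tight state.

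A state that is not tight weighs at most $\sigma-1$. Consider a tight state that *touches* $c$ clients, that is, has port edges to them. A port that is touched but not taken contributes $d+p<2p$. By (G1), the degrees of the nodes taken sum to at most $\tau$, with equality only for a color class. So the state weighs at most $\sigma+2pc$. Equality holds exactly when it takes a color class and has no other port edge; call such a state *pure*.

By (G2), both color classes have pure states. Call a pure state *positive* if its class contains at least two ports, and *negative* otherwise.

Given an instance of 3DM, create a client for each element. If positive states take all three ports, create one body for each triple, and connect its ports to the clients of the three elements.

Otherwise, for a triple $(a_1,a_2,a_3)$ create three bodies and three more clients $y_1,y_2,y_3$, with indices modulo 3. Connect the two ports that the $i$-th body takes when positive to $a_i$ and $y_i$, and connect its third port to $y_{i+1}$. In both cases the client edges are permanent.

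Finally, add a finite subgraph $H_0$ of $H$ that contains the hubs of the body. Choose it so that every infeasible subgraph of the gadget, and every pattern in (G3), forms with $H_0$ a graph outside $\mathcal C$. This is possible because there are finitely many such patterns. Each edge of $H_0$ weighs one more than all the edges outside $H_0$ together.

Let $\beta_0$ be the weight of $H_0$ and of the client edges, plus $\sigma$ for each body and $2p$ for each client. Note that $\beta_0=O(q)$.

Suppose that there are $q$ disjoint triples. Put their gadgets in a positive state and all the others in a negative state. Each client is touched exactly once. The resulting graph is contained in the sum of $H$ and finitely many feasible patterns. So it is a cover, and its weight is $\beta_0$.

Conversely, consider an optimal cover. It contains $H_0$ and the clients, so it induces a state in each gadget. By (G3), each client is touched by at most one tight state. Call a *defect* either a gadget whose state is not pure, or a client touched by no tight state. If there are $D$ defects, the cover weighs at most $\beta_0-D$.

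The triples all of whose gadgets are positive are disjoint. Let $a$ be an element outside these triples. Either $a$ is a defect, or a tight gadget of some triple touches it. In the latter case there is a defect among the gadgets and the clients $y_i$ of that triple. Otherwise the gadget touching $a$ would be positive, and, when there are three gadgets, a positive $i$-th gadget would leave $y_{i+1}$ to the next one, making it positive too.

So these triples miss at most $3D$ elements. If there are at most $(1-\gamma)q$ disjoint triples, then $D\ge\gamma q$, and the optimum is at most $\beta_0-\gamma q$. ∎

To *attach* a rooted graph at a vertex $v$ is to identify the root of a new copy with $v$. To *join* it to $v$ is to add an edge from $v$ to the root of a new copy. A vertex $v$ of $Q\in\mathcal C$ is *saturated* if adding a leaf at $v$ gives a graph outside $\mathcal C$.

**Lemma 3:** *Let $H$ be stable, let $v$ be saturated in $Q\in\mathcal C$, and let $e$ be an edge of $Q$. Let $Z$ be obtained from $Q-e$ by attaching a finite pattern at $v$, and let $K$ be a connected rooted graph. Suppose that $Z$ with three copies of $K$ joined to $v$ is feasible. Suppose also that one copy of $K$, joined to $v$ in each of two copies of $Z$, is infeasible. Then $\mathcal C$ is hard.*

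**Proof:** The body is $Z$ together with $e$, the client is $K$, and all three ports are $\{v\}$. Let $d$ be the number of edges of $Z$ at $v$ that are not in $Q$. Give each of them primary weight 1, give $e$ primary weight $d$, and force the other edges.

The forced edges together with $e$ form a disjoint union of $Q$ and a part of $Z$. This is feasible, and it admits no further edge at $v$. A tight state without $e$ contains $Z$. Hence the gadget is valid, its conflict tree being the star centered at $e$. ∎

## 4. Classes That Miss a Tree

**Theorem 3:** *A class that misses some tree is hard, unless it is $\mathcal D_2'$ or $\mathcal D_t$ for some $t$.*

**Proof:** Call a tree *minimal* if it is not in $\mathcal C$ but all its proper subtrees are.

Assume first that some minimal tree is not a star. A *peripheral* vertex of a tree is a non-leaf with exactly one non-leaf neighbor. Every tree other than a star has at least two. Among the minimal trees that are not stars, choose $T$ and a peripheral vertex $u$ of least degree, say $m+2$.

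Let $v$ be the non-leaf neighbor of $u$. Let $Y$ be the component of $T-uv$ that contains $v$, rooted at $v$. Let $X$ be the star with $m$ leaves, rooted at its center. Joining $X$ to $v$ in $Y$ gives a member of $\mathcal C$ in which the root of $X$ is saturated.

Let $X_3$ consist of three copies of $X$ whose roots form a path $u_1u_2u_3$. We claim that $X_3\in\mathcal C$. Its stars have at most $m+2$ edges, so they are proper subtrees of $T$. Any other subtree has $u_1$ or $u_3$ as a peripheral vertex, of degree at most $m+1$, so it is not minimal. This proves the claim. There are now two possibilities.

- *Arbitrarily many copies of $X$ can be joined to the root of $Y$.* Let $Q$ be $X$ joined to $Y$ by an edge $e$. Obtain $Z$ from $Q-e$ by attaching another copy of $Y$ at the root of $X$. Lemma 3 applies at this root, with $K=X$.
- *The largest number of such copies is $j$.* Let the client be $Y$ with $j-1$ copies joined, which gives (G3). The body is $X_3$, with the edges of the three stars forced. The conflict tree is the path $\{u_1\},\,u_1u_2,\,\{u_2\},\,u_2u_3,\,\{u_3\}$. A port edge saturates $u_i$, which gives (G1). The two color classes yield $X_3$, and three copies of $Y$ with $j$ stars each. This gives (G2).

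Assume next that the only minimal tree is the star $K_{1,t+1}$. Then $\mathcal C\subseteq\mathcal D_t$, and $\mathcal C$ contains all the forests of $\mathcal D_t$. An *extension* of a graph is obtained by attaching trees while keeping all degrees at most $t$. A graph of $\mathcal D_t$ is *safe* if all its extensions, itself included, lie in $\mathcal C$. It is *critical* if it is not safe but all its proper subgraphs are.

If $\mathcal C\ne\mathcal D_t$, a critical graph exists. Its degrees are at least 2, so $t\ge2$. In the following gadgets the client is the star with $t-1$ leaves, rooted at its center, so (G3) follows from the degree bound.

- *Some critical $F$ lies in $\mathcal C$.* Building a bad extension leaf by leaf, we find an extension in $\mathcal C$ with a saturated vertex $c$ of degree less than $t$. Choose an edge $ab$ of $F$ that avoids $c$, and add leaves at $a$ and $b$ until both are saturated. This graph is the body, with all edges but $ab$ forced. The conflict tree is the star with center $ab$ and ports $\{a\},\{b\},\{c\}$. Saturation gives (G1). Taking the three ports yields an extension of the safe graph $F-ab$, so (G2) holds.
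- *Some critical $F\notin\mathcal C$ is not a triangle.* It has two disjoint edges $ab$ and $cd$. Add leaves until $a,b,c$ have degree $t$, and force all edges but $ab$ and $cd$. In the conflict tree, $ab$ is adjacent to $\{a\}$, $\{b\}$ and $cd$, and $cd$ is adjacent to $\{c\}$. Condition (G1) follows from the degree bound and from $F\notin\mathcal C$. The color classes yield extensions of $F-ab$ and $F-cd$.
- *The triangle is the only critical graph, and it is not in $\mathcal C$.* Then $\mathcal C$ consists of the triangle-free graphs of $\mathcal D_t$, which for $t=2$ is $\mathcal D_2'$. For $t\ge3$, take two triangles $uvw_1$ and $uvw_2$, and add leaves until $u,w_1,w_2$ have degree $t$. Force all edges not incident to $v$. In the conflict tree, $uv$ is adjacent to $\{u\}$, $vw_1$ and $vw_2$, and each $vw_i$ is adjacent to $\{w_i\}$. Two adjacent nodes create a triangle or a degree above $t$, while a color class creates neither.

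In each case Lemma 2 shows that $\mathcal C$ is hard. ∎

## 5. Grounds in Nowhere Dense Classes

When $\mathcal C$ contains all trees, (G3) cannot come from a forbidden tree. We obtain it from the following notion. A *ground* is a feasible pattern with a non-hub root, such that connecting the roots of two copies by a new path of any positive length gives an infeasible pattern. Nowhere denseness enters the proof only through the next lemma.

**Lemma 4:** *Let $\mathcal C$ be nowhere dense, and let $\Phi\in\mathcal C^*$ be rooted. For some stable $H$ there is a ground $Z$ that is obtained from $\Phi$ by attaching a pattern at its root.*

**Proof:** Start with $H$ empty and $Z=\Phi$. We enlarge both while maintaining $H+\omega Z\in\mathcal C^*$. For $\ell=1,2,\dots$ perform the following steps.

1. As long as the invariant allows, create a new hub and add to $Z$ a path of length $\ell$ from the root to this hub. After $s$ additions, $H+\omega Z$ contains $K_s$ with each edge replaced by a path of length $2\ell$. So this step terminates.
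2. Let $Z_t$ be $Z$ together with $t$ further copies of $Z$, whose roots are connected to its root by internally disjoint paths of length $\ell$. If $H+\omega Z_t\in\mathcal C^*$ for all $t$, then step 1 could have continued, with the root of $Z_t$ playing the role of the new hub. So there is a largest $t\ge0$ with this property.
3. Consequently, there is a largest number of copies of $Z_{t+1}$ that can be added to $H+\omega Z_t$ within $\mathcal C^*$. Add them, let the result be the new $H$, and let $Z_t$ be the new $Z$.

The invariant is preserved. Two copies of the new $Z$ with roots connected by a path of length $\ell$ contain $Z_{t+1}$, so this pattern is infeasible. It remains so as $H$ and $Z$ grow.

Pass to the unions over all $\ell$, and use Lemma 1 to extend $H+\omega Z$ to a stable graph. That graph contains infinitely many copies of $Z$, so $Z$ is feasible for it. ∎

A ground may be infinite, while a body must be finite. However, each construction below uses the infeasibility of only finitely many patterns, and each of these is witnessed by a finite subgraph. A *copy of $Z$* in a body therefore means a finite part of $Z$ that contains the root and is large enough for all these witnesses.

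A vertex is *grounded* in a state if a hub-free path leads from it to the root of a complete copy of $Z$, meeting that copy only at the root. If the client is a single vertex and all port vertices are grounded in all tight states, then (G3) holds.

Call $\mathcal C$ *leaf-closed* if none of its members has a saturated vertex. In a leaf-closed class, attaching trees preserves feasibility.

**Lemma 5:** *A nowhere dense class that contains all trees is leaf-closed or hard.*

**Proof:** Suppose that $\mathcal C$ is not leaf-closed. Take a member with the fewest edges that has a vertex $v$ at which only finitely many leaves can be added. It has an edge $e$, since $\mathcal C$ contains all stars. Add as many leaves at $v$ as possible, and call the result $Q$.

Then $v$ is saturated in $Q$, while $Q-e$ with infinitely many leaves at $v$ lies in $\mathcal C^*$. Apply Lemma 4 to the latter graph, rooted at $v$. A large enough finite part of the resulting ground satisfies the hypotheses of Lemma 3, with $K$ a single vertex. ∎

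A *lollipop* is a rooted graph that consists of a path of length $j\ge0$ starting at the root, its *stem*, and a cycle attached at the other end. It is *abundant* if infinitely many copies attached at one vertex form a graph in $\mathcal C^*$. By Lemma 4, an abundant lollipop in a nowhere dense class yields a ground that stays feasible when this lollipop is attached at its root.

**Lemma 6:** *Let $\mathcal C$ be nowhere dense and leaf-closed. If a lollipop with a cycle of length $k\ge4$ is abundant, then $\mathcal C$ is hard.*

**Proof:** Let $j$ be the length of the stem, and let $Z$ be a ground as just described. For $i=1,2,3$, force a copy of $Z$ and a path from its root that reaches a vertex $v_i$ after $j$ edges and ends at $u_i$ after $k-4$ more. Add vertices $s_0,\dots,s_3$, and edges $s_{i-1}v_i$ and $s_iu_i$ of primary weight 1. The ports are $\{s_{i-1},s_i\}$, and the conflict tree is the path formed by them in this order.

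Two grounds cannot be connected, so a tight state has exactly one body edge at each $s_i$. This gives (G3). If the state takes the $i$-th port, then $s_{i-1}$ and $s_i$ are both connected to the $i$-th ground, which gives (G1). Each color class is realized by grounds that carry trees and at most one lollipop each, which gives (G2). ∎

## 6. Classes Without Abundant Long Cycles

Fix $g\in\{3,4\}$. A cycle is *long* if its length is at least $g$, and a lollipop is long if its cycle is. **Throughout this section, $\mathcal C$ is leaf-closed and no long lollipop is abundant.**

To *fill* a vertex $v$ of a feasible pattern, run through a list in which each long lollipop appears infinitely often, and attach it at $v$ whenever feasibility allows. Afterwards no long lollipop can be attached at $v$, since otherwise it would be abundant.

If $\mathcal C$ contains a long cycle, let $R$ be obtained from that cycle by filling one vertex, which becomes the root. As with grounds, we use large enough finite parts of $R$.

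A *tripod* consists of a tree and three long cycles, all disjoint, with each cycle connected to the tree by one edge.

**Lemma 7:** *If $\mathcal C$ contains a tripod, then it is hard.*

**Proof:** Let $T$ be the tree, and let the connecting edge $f_i$ meet the $i$-th cycle at $r_i$. Fill $r_1,r_2,r_3$. Keep finitely many of the added lollipops, so that no long lollipop with at most as many vertices as the tripod can be attached at any $r_i$. Call the resulting graph $F$, and let $K_i$ be the component of $F-f_i$ that contains $r_i$.

Given an instance of 3DM, create a permanent copy of $K_i$ for each element of the $i$-th set. For each triple, create permanent copies of $T$ and $R$. Connect $T$ to the three elements by the edges $f_i$, each of weight 2, and to the root of $R$ by an edge of weight 5.

The edge of weight 5 can always be used alone, since $\mathcal C$ is leaf-closed. It cannot be used with any $f_i$, as this attaches a long lollipop to $R$. So, apart from permanent edges, a triple contributes 6 if it uses all the $f_i$, and at most 5 otherwise.

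Disjoint triples can contribute 6 simultaneously. Intersecting triples cannot. Indeed, the second triple has an element outside the first, and the cycle of that element gives a long lollipop at a vertex $r_i$ of the first copy of $F$. Hence the optimum is a known number, of order $O(q)$, plus the maximum number of disjoint triples. ∎

**Lemma 8:** *If a connected member of $\mathcal C$ has two long cycles with at most one common vertex, then $\mathcal C$ is hard.*

**Proof:** By Lemma 7 we may assume that $\mathcal C$ contains no tripod. Let $\nu$ be the supremum of the number of disjoint long cycles in a connected member. Consider a minimal connected subgraph that contains some given disjoint cycles. Contracting these cycles gives a tree whose leaves are among them. If the cycles are long, this tree is a path, since there is no tripod.

Assume first that $\nu\ge5$, and take such a subgraph with five long cycles. Delete a vertex of degree 2 from each of the three middle cycles, and let its two neighbors be a port. What remains is a tree $S$, connected to the two end cycles by edges $f$ and $f'$. Add a copy of $R$, and an edge $e$ from its root to $S$. Give $f,f',e$ the primary weights $1,1,2$, and force all other edges.

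The edge $e$ is incompatible with $f$, with $f'$, and with each complete port. So a tight state contains either $e$, or both $f$ and $f'$. Conditions (G1) and (G2) hold for the star centered at $e$. If two tight states share a client and one of them contains $e$, then a long lollipop is attached to $R$. If neither contains $e$, we obtain a tripod. So (G3) holds as well.

Assume next that $\nu\le4$. We choose a connected graph $B$ with root $v$, and a length $k\ge g$, such that a $k$-cycle can be attached at $v$.

- If $\nu\ge2$, take a minimal connected graph as above with $\nu$ long cycles. Remove an end cycle, except for its vertex $v$ of attachment. Then $B-v$ has $\nu-1$ disjoint long cycles.
- If $\nu=1$, take two long cycles that meet only at $v$, and remove one of them except for $v$. Then $B$ has a long cycle.

Since no long lollipop is abundant, we may attach further $k$-cycles to $B$ at $v$ until exactly one more can be attached.

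Given an instance of SAT with $n$ variables and $m$ clauses, create for each clause $c$ a permanent copy of $B$ with root $v_c$. For each variable create a path $y_0y_1y_2y_3$. Its outer edges represent the two occurrences of equal sign, and its middle edge represents the third occurrence.

If $y_{i-1}y_i$ represents an occurrence in $c$, add a new permanent path of length $k-3$ from $v_c$. Add an edge from the end of this path to $y_{i-1}$, and the edge $y_iv_c$. This forms a $k$-cycle, the *occurrence cycle*. The edges that are not permanent are called *ordinary*, and have weight 1. For $k\ge4$ no triangle contains an ordinary edge. So every cycle through an ordinary edge is long.

If the formula is satisfiable, choose the occurrence cycle of one true literal in each clause. Add each remaining vertex $y_i$ as a leaf. This cover has $4n+m$ ordinary edges.

Now consider a component of an optimal cover, with $b$ copies of $B$ and $r$ vertices of variable paths.

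- If $b=0$, it has $r-1$ ordinary edges.
- If $b=1$, its only cycles through ordinary edges are occurrence cycles, and it has at most one of these. It has $r+1$ ordinary edges if it has one, and $r$ otherwise.
- If $b\ge2$, then $\nu\ge2$ and $b(\nu-1)\le\nu$, so $b=\nu=2$. A cycle through an ordinary edge would be a third disjoint long cycle. So the component has $r+1$ ordinary edges.

Let $s$ components of the second kind contain an occurrence cycle. These cycles are disjoint, so their literals are consistent, and some assignment satisfies $s$ clauses. The cover has at most $4n+s+(m-s)/2$ ordinary edges. For $s\le(1-\gamma)m$ this is at most $4n+m-\gamma m/2$. The total weight of the instance is $O(m)$, so $\mathcal C$ is hard. ∎

A *theta* consists of three internally disjoint paths between two vertices.

**Lemma 9:** *If $\mathcal C$ contains a theta all of whose cycles are long, then it is hard.*

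**Proof:** By Lemma 8 we may assume that any two long cycles in a connected member share at least two vertices. Delete a vertex of degree 2 from the theta. This leaves a connected graph $U$ with one cycle, in which the two neighbors of the deleted vertex form a port.

Take three copies $U_1,U_2,U_3$, with cycles $D_1,D_2,D_3$. Identify one vertex of $D_2$ with a vertex of $D_1$, and another with a vertex of $D_3$. All edges have primary weight 1, and the conflict tree is the path formed by the three ports in order.

Each component of a feasible subgraph of the body has at most one cycle. Both $U_1\cup U_3$ and $U_2$ can be extended by trees to spanning subgraphs in which each component has exactly one cycle. Hence a state is tight exactly when each component of its body has one cycle. This gives (G2) and (G3).

Suppose that a tight state takes the $i$-th port. The two port vertices lie in the same component of the body, since otherwise two disjoint long cycles would be connected. So the client closes a long cycle within the $i$-th theta. That cycle shares two vertices with the cycle of the component, which must therefore be $D_i$. No state contains $D_2$ together with $D_1$ or $D_3$, so (G1) follows. ∎

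## 7. Classes With Abundant Triangles

**Throughout this section, $\mathcal C$ is nowhere dense and leaf-closed, some lollipop whose cycle is a triangle is abundant, and no other kind of lollipop is abundant.** Thus Section 6 applies with $g=4$, and "long" now means of length at least 4. By a *cactus* we mean a connected rooted member of $\mathcal T$.

**Lemma 10:** *Either $\mathcal C$ is hard, or for some stable $H$ there is a ground at whose root every cactus, and no long lollipop, can be attached.*

**Proof:** Let $j$ be the stem length of an abundant lollipop, and let $Z$ be a ground at whose root it can be attached. Call a cactus *bad* if attaching it at the root of $Z$ is infeasible, and no proper connected subgraph containing the root has this property. A bad cactus has no leaf, except possibly the root. So it has an end block that is a triangle $vpx$, where $p$ and $x$ are non-root vertices of degree 2.

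Suppose first that a bad cactus $F$ has more than one triangle. Then a second triangle has a non-root vertex $x'$ of degree 2. Indeed, either there is a second such end block, or the blocks form a single chain from the root to $vpx$.

The body consists of a copy of $Z$ with $F-x-x'$ attached, a second copy of $Z$ with a path of length $j$ from its root to a vertex $z$, and the edge $zp$. The edges $vp$ and $zp$ have primary weight 1, and the others are forced. The ports are $\{z,p\}$, $\{v,p\}$, and the pair of neighbors of $x'$. The conflict tree is the path formed by them in this order.

A tight state contains exactly one of $vp$ and $zp$, so (G3) holds. If it takes the port $\{v,p\}$, then $p$ is connected to the first ground. Hence it contains $vp$ and does not take $\{z,p\}$. It does not take the third port either, as that would complete $F$. This gives (G1). Condition (G2) follows from the minimality of $F$ and the choice of $j$. So $\mathcal C$ is hard.

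We may now assume that every bad cactus is a lollipop. In particular, a path of length $j$ with three triangles at its end can be attached to $Z$, since it contains no bad cactus.

Suppose next that a bad lollipop has stem length $i\ge1$. Take a copy of $Z$ whose edges have primary weight 1. Force a path of length $j$ from its root to a vertex $v$, and three pendant edges $vp_1,vp_2,vp_3$. Force also a second copy of $Z$ with a path of length $i-1$ from its root, and let $e$ be an edge from the end of this path to $v$. The ports are $\{v,p_1\},\{v,p_2\},\{v,p_3\}$.

The forced edges together with $e$ are feasible, since they only attach a tree to the second copy. Let the primary weight of $e$ be the least number of edges of the first copy whose deletion makes the body feasible. Then there are tight states with $e$ and tight states without $e$, and the latter contain the whole first copy. In both kinds the ports are grounded. The edge $e$ and any complete port attach the bad lollipop to the second copy. Without $e$, all three ports can be taken. So the star centered at $e$ is a conflict tree, and $\mathcal C$ is hard.

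In the remaining case, the only possible bad cactus is a triangle through the root. Add a leaf at the root of $Z$, and make this leaf the new root. Attach infinitely many copies of every cactus at the new root, which preserves feasibility, and then fill it. The result is the required ground. ∎

An *ear* on an edge is a new vertex adjacent to both ends of that edge. The *sun* is a triangle with an ear on each edge.

**Lemma 11:** *Either $\mathcal C=\mathcal T$, or $\mathcal C$ is hard.*

**Proof:** We may assume that there is a ground $Z$ as in Lemma 10, so $\mathcal T\subseteq\mathcal C$. By Lemmas 8 and 9, we may also assume that no connected member has two disjoint long cycles, and that $\mathcal C$ contains no triangle-free theta. It follows that (G3) holds whenever, in each tight state, every port vertex is grounded or is connected to a long cycle outside the grounds. This will be so in all the gadgets below.

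Suppose that $\mathcal C\ne\mathcal T$, and let $D$ be a shortest long cycle in $\mathcal C$, of length $k$.

Assume first that $D$ with an ear on every edge is not in $\mathcal C$. Let $A$ be a minimal set of edges such that $D$ with ears on $A$ is not in $\mathcal C$, and let $e\in A$. Take $D$, a copy of $Z$, and an edge $h$ from the root of $Z$ to $D$. Give $e$ and $h$ primary weight 1, and force the other edges. A tight state contains exactly one of $e$ and $h$.

- If $|A|=1$, then by symmetry no edge of $D$ can carry an ear. Let the ports be the pairs of ends of three edges of $D-e$. With $h$, all three can be taken, since the result is a cactus attached to $Z$. So the star centered at $e$ is a conflict tree.
- If $|A|\ge2$, choose $f\in A-\{e\}$, and add forced ears on $A-\{e,f\}$. Let the ports be the pairs of ends of $h$, $e$ and $f$, forming a path in this order. A tight state that takes the middle port has a long cycle through all the vertices of $D$. So it contains neither $h$ nor the complete first port. It then contains $e$, and cannot take the third port, by the choice of $A$. The middle port alone is feasible with $e$, by the minimality of $A$. The other two are feasible with $h$, since they give a cactus.

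Assume next that $D$ with an ear on every edge is in $\mathcal C$.

- If the sun is not in $\mathcal C$ or $k\ge5$, force a cycle of length $k+1$ with consecutive vertices $a,x,b,y,c,d$, where $d=a$ if $k=4$. Force also an ear on $cd$, and add the unforced chords $ab$ and $bc$. In the conflict tree, $ab$ is adjacent to $\{a,x\}$, $\{x,b\}$ and $bc$, and $bc$ is adjacent to $\{b,y\}$. The two chords together create the sun if $k=4$, and a long cycle shorter than $D$ if $k\ge5$. A chord and an adjacent port create a theta with paths of lengths $1$, $3$ and $k-1$, which is triangle-free. This gives (G1). Each color class yields a $k$-cycle with ears on distinct edges, which gives (G2).
- If the sun is in $\mathcal C$, force two triangles $abc$ and $aby$. Let the ports be $\{b,c\},\{a,y\},\{c,a\}$, forming a path in this order. Two adjacent ports create a theta with paths of lengths $1,3,3$. The two outer ports yield the sun, and the middle port yields a graph isomorphic to a subgraph of the sun.

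In each case the gadget is valid, and Lemma 2 applies. ∎

We now drop the assumptions of this section and complete the argument.

**Proof of Theorem 1:** The exceptional classes have schemes by Theorem 2. Let $\mathcal C$ satisfy the hypothesis, and suppose that it is not hard. If it misses a tree, it is exceptional by Theorem 3. Otherwise it is nowhere dense. By Lemma 5 it is leaf-closed, and by Lemma 6 no lollipop with a cycle of length at least 4 is abundant. If a lollipop with a triangle is abundant, then $\mathcal C=\mathcal T$ by Lemma 11.

In the remaining case, Section 6 applies with $g=3$. A connected graph with two distinct cycles contains a theta, or two cycles with at most one common vertex. By Lemmas 8 and 9, all members of $\mathcal C$ are therefore pseudoforests. Since $\mathcal C$ is leaf-closed, it equals $\mathcal U_L$, where $L$ is the set of lengths of its cycles. ∎

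## 8. Summary

We have identified, assuming $P\ne NP$, the weighted covering problems that have a scheme, for all classes closed under subgraphs and disjoint unions that are nowhere dense or miss a tree. The ratio that is hard to achieve must depend on the class. For instance, forbidding one cycle length $k\ge4$ in $\mathcal D_2$ gives a hard class that still admits the ratio $1-1/k$.

The classes that contain all trees and are not nowhere dense lie outside our theorem. They include further matroids, so a complete classification will need a longer list. It would also be interesting to classify the problem with unit weights, and its analogue for directed graphs.
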